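# Participation in Public Goods Games over Networks: Sublogarithmic Examples and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit and Kulkarni showed that in the Bramoullé–Kranton public goods game, simple features of the network can force a free rider in every equilibrium. We ask how many free riders a network can force. For every $n\ge3$ we construct a network on $n$ agents in which all equilibria are specialized and none has more than $2^{O(\sqrt{\log\log n})}$ contributors, which is less than every fixed power of $\log n$ for large $n$. The equilibria remain specialized when any set of agents is committed to full effort. Among networks with this robustness property, the bound is optimal up to the constant in the exponent. For arbitrary networks we prove a weaker lower bound: some equilibrium has $\Omega(\log\log n)$ contributors. If the maximum total equilibrium effort is fixed at $a$ units, the number of contributors that can be guaranteed is $n^{2^{-\Theta(a)}}$. For forests the guarantee is exactly $\lceil 2n/3\rceil$, and for chordal networks it is $(1+o(1))\log_2 n$.

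## 1 Introduction

In the model of Bramoullé and Kranton [3], each agent in a network chooses a costly effort and benefits from its own effort and that of its neighbours. The game usually has many equilibria. In a *specialized* equilibrium every agent exerts either full effort or none, and such equilibria correspond to maximal independent sets. In other equilibria, neighbours share the burden.

Pandit and Kulkarni [12], building on [11], argued that specialized equilibria are a refinement. For instance, one of them always maximizes total equilibrium effort. They also showed that the network can restrict sharing. On a forest, effort is shared only within pairs. If some agent has a single neighbour, and that neighbour has a further neighbour, then every equilibrium has at least one free rider [12, Theorem 9].

This paper examines how far such structural results can be pushed. Can a network make nearly everyone free ride in *every* equilibrium? A small independence number is not enough. In a complete network each specialized equilibrium has one contributor, but there is also an equilibrium in which everyone contributes. Our main result is that a network can exclude all sharing while keeping the number of contributors far below $\log n$. We also show that this number must grow with $n$.

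We know of no earlier study of this extremal question. Chadha and Kulkarni [5] continue the study of aggregate effort and welfare. Allouch [1] uses modular decomposition to identify architectures in which free riding cannot be prevented. Galeotti and Goyal [8] obtain equilibria with few contributors in a model where agents choose their links. Here the links are fixed.

Equilibria are also, up to scaling, the Karush–Kuhn–Tucker (KKT) points of the Motzkin–Straus program [10] of the complement graph. Beretta, Torcinovich and Pelillo [2] study these points and observe that nested neighbourhoods rule out certain supports. Such nesting, of which an agent with a single neighbour is the simplest case, is also the mechanism in our constructions.

### 1.1 Model, terminology and main results

Let $G=(V,E)$ be a simple graph on $n$ agents, and let $N_G[i]$ consist of $i$ and its neighbours. For $U\subseteq V$, write $x(U)=\sum_{i\in U}x_i$. Agent $i$ chooses $x_i\ge0$ and receives
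$$b(\mathcal E_i(x))-cx_i,\qquad \mathcal E_i(x):=x(N_G[i]).$$
Here $b$ is differentiable, increasing and strictly concave, and $b'(e^*)=c$ for some $e^*>0$. We choose units so that $e^*=1$. By [3] (see also [12, Theorem 7]), $x\ge0$ is a Nash equilibrium if and only if
$$\mathcal E_i(x)\ge1\ \text{ for all } i,\qquad \mathcal E_i(x)=1\ \text{ whenever } x_i>0. \tag{1}$$
Hence our results do not depend on $b$. An equilibrium is specialized exactly when its support is an independent set.

Agents with $x_i>0$ are *contributors*, and the others are *free riders*. The *participation number* of the network is
$$p(G):=\max\{|\operatorname{supp}(x)| : x \text{ is an equilibrium on } G\}.$$
Thus $n-p(G)$ is the number of free riders that the network forces. We have $p(G)\ge\alpha(G)$, where $\alpha(G)$ is the independence number.

Suppose that a set $X$ of agents is committed to effort $1$, for instance by a subsidy. Their uncommitted neighbours then free ride, and the remaining agents play the game on $G-N_G[X]$. We call $G$ *robustly specialized* if for every $X\subseteq V$, including $X=\emptyset$, all equilibria on $G-N_G[X]$ are specialized. Such a network has $p(G)=\alpha(G)$.

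All logarithms are to base 2.

**Theorem 1 (Participation in robustly specialized networks).**

(a) For every $n\ge3$ there is a robustly specialized network $G$ on $n$ agents with
$$p(G)\le 36\cdot 2^{3\sqrt{\log\log n}}.$$

(b) There is an absolute constant $\gamma>0$ such that every robustly specialized network $G$ on $n\ge3$ agents has
$$p(G)\ge 2^{\gamma\sqrt{\log\log n}}.$$

So the number of forced free riders can be raised from one to $n-(\log n)^{o(1)}$.

The next result applies to all networks. It relates participation to $\alpha(G)$, which by [12] is the maximum total equilibrium effort.

**Theorem 2 (Participation and total effort).**

(a) Every network $G$ on $n$ agents with $\alpha(G)=a$ has $p(G)\ge n^{2/(3^a-1)}$. Consequently,
$$p(G)\ge(1-o(1))\frac{\log\log n}{\log 3}.$$

(b) For every $a\ge1$ there are arbitrarily large networks $G$ with $\alpha(G)=a$ and $p(G)\le 2\,a!\,n^{2^{1-a}}$.

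Our last result concerns forests, which are central in [12], and the larger class of *chordal* networks, which have no induced cycle of length four or more. A *dissociation set* is a set of agents each having at most one neighbour in the set.

**Theorem 3 (Forests and chordal networks).** Let $n\ge2$.

(a) For a forest $G$, $p(G)$ is the largest size of a dissociation set. Its minimum over forests on $n$ agents is $\lceil 2n/3\rceil$.

(b) The minimum of $p(G)$ over chordal networks on $n$ agents lies between $\log n-2\log\log n$ and $\lceil\log(n+1)\rceil$.

Table 1 collects these bounds. We do not close the gap in its last row.

| Networks on $n$ agents | Smallest participation number |
|---|---|
| Forests | $\lceil 2n/3\rceil$ |
| Chordal | $(1+o(1))\log n$ |
| Robustly specialized | $2^{\Theta(\sqrt{\log\log n})}$ |
| Arbitrary | between $\Omega(\log\log n)$ and $2^{O(\sqrt{\log\log n})}$ |

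*Table 1: Summary of the results.*

### 1.2 Organization of the paper

Section 2 recalls earlier results and passes to the complement graph. Section 3 gives some structural facts about equilibria. Theorems 2, 1 and 3 are proved in Sections 4, 5 and 6, respectively. Section 7 concludes.

## 2 Background

### 2.1 Earlier results

We use the following facts.

- **(K1)** Every equilibrium satisfies $x(V)\le\alpha(G)$ [12, Theorem 2(a)].
- **(K2)** The support of an equilibrium on a forest is a dissociation set [12, Lemmas 8 and 10].
- **(K3)** The vertices of a chordal graph $G$ can be partitioned into $\alpha(G)$ cliques [9].

### 2.2 The complement graph

Until the end of Section 5 we work in the complement $H$ of the network. Adjacency, distance and the open neighbourhood $N(v)$ all refer to $H$. Its clique number is $\omega(H)=\alpha(G)$. We identify induced subgraphs with their vertex sets.

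The *join* $H\vee H'$ is formed from disjoint copies of $H$ and $H'$ by adding all edges between them. For $X\subseteq V$, let $H_X$ be the subgraph induced by the vertices adjacent to every member of $X$. It is the complement of $G-N_G[X]$. We write $H_v$ for $H_{\{v\}}$.

For $x\ge0$, put $\pi_v=x(N(v))$, and call $v$ *used* if $x_v>0$. A nonzero $x\ge0$ is *balanced* on $H$ if every used vertex attains the maximum $\lambda=\max_v\pi_v$. We call $\lambda$ the *value* of $x$. This is the KKT condition for the Motzkin–Straus program.

**Lemma 4.** The balanced vectors on $H$ are exactly the positive multiples of equilibria on $G$. Their values satisfy $\lambda\le(1-1/\omega(H))\,x(V)$.

*Proof.* We have $\mathcal E_v(x)=x(V)-\pi_v$. So $x$ is balanced exactly when every used vertex minimizes $\mathcal E_v(x)$. The minimum $x(V)-\lambda$ is then positive, and dividing $x$ by it gives (1). Applying (K1) to this equilibrium gives the inequality. ∎

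Call $H$ *plain* if every balanced vector on it is supported on a clique. Call it *rigid* if $H_X$ is plain for every $X$. The graph with no vertices counts as rigid. Thus $G$ is robustly specialized exactly when $H$ is rigid. Complete graphs are rigid, and if $H$ is rigid then so is each $H_X$.

## 3 Structure of equilibria

**Lemma 5 (Restricting and combining balanced vectors).**

(a) Let $x$ be balanced on $H$. Suppose that $U$ contains a used vertex, and that each used vertex outside $U$ is adjacent to all of $U$ or to none of it. Then $x|_U$ is balanced on $U$.

(b) The join of two rigid graphs is rigid.

(c) If $H$ has isolated vertices, the indicator vector of the set of these vertices is balanced.

(d) Let $C_1,\dots,C_r$ be maximal cliques of size at least two, pairwise at distance at least three. Then $\sum_i \mathbf 1_{C_i}/(|C_i|-1)$ is balanced.

(e) A plain graph has at most one isolated vertex, and any two of its non-isolated vertices are at distance at most four.

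*Proof.* (a) Deleting the vertices outside $U$ lowers $\pi_v$ by the same amount for all $v\in U$.

(b) By (a), a join of plain graphs is plain. Also $(H\vee H')_X=H_{X\cap H}\vee H'_{X\cap H'}$.

(c) Every $\pi_v$ is zero.

(d) Used vertices have $\pi_v=1$. Any other vertex has neighbours in at most one $C_i$, and by maximality at most $|C_i|-1$ of them.

(e) The first claim follows from (c). Two non-isolated vertices at distance at least five would lie in maximal cliques at distance at least three. By (d), the graph would not be plain. ∎

## 4 Participation and total effort

### Proof of Theorem 2

**(a)** A network with $p(G)=1$ has a single agent, so fix $q\ge2$. We show by induction on $a$ that if $\omega(H)\le a$ and all balanced vectors on $H$ have support of size at most $q$, then $H$ has at most $q^{e_a}$ vertices, where $e_a=(3^a-1)/2$. The case $a=1$ follows from Lemma 5(c).

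Let $a\ge2$. An equilibrium on $G-N_G[v]$ extends to one on $G$ by giving $v$ effort $1$ and its neighbours in $G$ effort $0$. So the induction hypothesis applies to each $H_v$, and all degrees in $H$ are at most $\Delta:=q^{e_{a-1}}\ge2$. A ball of radius three therefore has at most
$$1+\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\le\Delta^3-1$$
vertices.

Consider families of maximal cliques of size at least two that are pairwise at distance at least three. Take an inclusion-maximal such family, and let $S$ be its union. Lemma 5(d) gives $|S|\le q$. Every non-isolated vertex lies in a maximal clique within distance two of $S$, so it is itself within distance three of $S$. There are at most $q$ isolated vertices. Hence
$$n\le q+q(\Delta^3-1)=q^{3e_{a-1}+1}=q^{e_a}.$$

Finally, $a\le p(G)$ gives $\log n\le3^{p(G)}\log p(G)$, which implies the second assertion.

**(b)** Fix $D\ge2$, and let $W_1$ consist of $D$ isolated vertices. To build $W_{a+1}$, take:

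- a copy $\Gamma$ of $W_a$;
- a vertex $h$ adjacent to all of $\Gamma$;
- for each $v\in\Gamma$, a further copy $B_v$ of $W_a$, all of whose vertices are adjacent to $v$.

There are no other edges. Then $\omega(W_a)=a$, and $W_a$ has at least $D^{2^{a-1}}$ vertices.

Put $q_1=D$ and $q_{a+1}=(a+1)(q_a+1)$. We claim that for every $X$, each balanced vector on $(W_a)_X$ has support of size at most $q_a$. This is clear for $a=1$. Assume it for $a$.

First let $x$ be balanced on $W_{a+1}$, with value $\lambda$. Let $I$ be the set of $v\in\Gamma$ for which $B_v$ contains a used vertex. For $v\in I$, the restriction to $B_v$ is balanced by Lemma 5(a). Its value $\lambda_v$ satisfies
$$\lambda=x_v+\lambda_v,\qquad \lambda_v\le(1-1/a)\,x(B_v).$$
Since $x(B_v)+x_h\le\pi_v\le\lambda$, we obtain
$$x_v\ge x(B_v)/a+x_h>x_h,\qquad \lambda\le ax_v.$$
As $x(\Gamma)=\pi_h\le\lambda$, it follows that $|I|\le a$.

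A vertex $z\in\Gamma\setminus I$ that is not adjacent to some $v\in I$ has
$$\pi_z\le x_h+x(\Gamma)-x_v<\pi_h,$$
so it is unused. Thus all used vertices of $\Gamma\setminus I$ lie in $\Gamma_I$. By Lemma 5(a) and induction there are at most $q_a$ of them. The support has size at most $1+a+aq_a+q_a=q_{a+1}$.

Now let $X\neq\emptyset$. If $X$ meets some $B_v$, then $(W_{a+1})_X$ is either $(B_v\vee\{v\})_X$ or a subset of $\{v\}$. Otherwise it is $(\Gamma\vee\{h\})_X$, together with a separate copy $B_v$ when $X=\{v\}$. In each case Lemma 5(a) bounds the support by $2q_a+1\le q_{a+1}$. This proves the claim.

Since $q_{a+1}+2\le(a+1)(q_a+2)$, we have $q_a\le a!\,(D+2)\le2\,a!\,D$. The complement of $W_a$ is the required network. ∎

## 5 Robustly specialized networks

### 5.1 Constructing rigid graphs

In $W_{a+1}$, several of the blocks $B_v$ may be used at once. We now attach blocks in a way that prevents this. Say that cliques $P$ and $P'$ *touch* if a vertex of $P\setminus P'$ is adjacent to a vertex of $P'\setminus P$.

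**Lemma 6 (Attaching blocks).** Let $\Gamma$ be rigid, and let $P_1,\dots,P_r$ be pairwise touching maximal cliques of $\Gamma$. Let $B_1,\dots,B_r$ be rigid graphs without isolated vertices. Form $H$ from the disjoint union of $\Gamma$ and the $B_i$ by joining each $B_i$ completely to $P_i$ and adding a vertex $h$ with $N(h)=\Gamma$. Then $H$ is rigid, and
$$\omega(H)\le\max\Big\{\omega(\Gamma)+1,\ \max_i\big(|P_i|+\omega(B_i)\big)\Big\}.$$
The graphs $\Gamma$ and $B_i$ may be empty, and $r$ may be zero.

*Proof.* The bound on $\omega(H)$ is immediate. We first show that $H$ is plain. Let $x$ be balanced. If no block contains a used vertex, Lemma 5(a) shows that the support is a clique of $\Gamma\vee\{h\}$.

Suppose that $y\in B_i$ is used. Let $u\in P_i$, and let $w$ be a neighbour of $u$ outside $B_i\cup P_i$. Then
$$x(P_i)-x_u+x(B_i)+x_w\le\pi_u\le\pi_y\le x(P_i)+x(B_i)-x_y,$$
whereby
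$$x_u>x_w. \tag{2}$$
We now exclude all vertices outside $B_i\cup P_i$ from the support.

1. Suppose that another block $B_j$ contains a used vertex. Take adjacent vertices $u\in P_i\setminus P_j$ and $w\in P_j\setminus P_i$. Applying (2) to both blocks gives $x_u>x_w$ and $x_w>x_u$, a contradiction.
2. Let $z\in\Gamma\setminus P_i$. By maximality, $z$ is not adjacent to some $u\in P_i$. It has no used neighbour in any block. By (2) with $w=h$, we get $\pi_z\le x_h+x(\Gamma)-x_u<\pi_h$. So $z$ is unused.
3. It follows that $\pi_h=x(P_i)$. A neighbour $y'$ of $y$ in $B_i$ has $\pi_{y'}\ge x(P_i)+x_y>\pi_h$. So $h$ is unused.

By Lemma 5(a), the used vertices of $B_i$ form a clique. Hence the whole support is a clique.

Now consider $H_X$. If $X$ meets a block $B_i$, then $H_X$ is either $(B_i\vee P_i)_X$ or a subset of $P_i$. If $X$ meets no block and contains $h$, then $H_X=\Gamma_{X\setminus\{h\}}$. All these graphs are plain.

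In the remaining case, $X\subseteq\Gamma$. Then $H_X$ is obtained by the same construction from $\Gamma_X$, using the cliques $P_i\setminus X$ and the blocks $B_i$ for those $i$ with $X\subseteq P_i$. These cliques are maximal in $\Gamma_X$ and pairwise touch. So $H_X$ is plain by the first part of the proof. ∎

To exploit Lemma 6 we need many small maximal cliques that pairwise touch.

**Lemma 7 (Many touching cliques).** Let $Y$ be a rigid graph on $r\ge2$ vertices without isolated vertices. There is a rigid graph $\Gamma$ on $4r+2$ vertices, with $\omega(\Gamma)=2\omega(Y)+2$, that has $r$ pairwise touching maximal cliques of size four.

*Proof.* Form $Z$ from $Y$ by adding a vertex $s$ with $N(s)=Y$ and, for each $v\in Y$, a vertex $t_v$ with $N(t_v)=\{v\}$. We check that $Z$ is rigid.

Let $x$ be balanced on $Z$. If no $t_v$ is used, the support is a clique by Lemma 5(a). If $t_v$ is used, then $\lambda=x_v\ge\pi_s=x(Y)$, so $x$ vanishes on $Y\setminus\{v\}$. Since $\lambda\ge\pi_v>0$, no other $t_w$ is used. A neighbour $w$ of $v$ in $Y$ has $\pi_w\ge x_v+x_s$, so $x_s=0$. The support is therefore $\{v,t_v\}$.

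For $v\in Y$, the graph $Z_v$ consists of the isolated vertex $t_v$ and the plain graph $Y_v\vee\{s\}$, which has no isolated vertex. A balanced vector that uses $t_v$ has value zero, and so uses nothing else. Thus $Z_v$ is plain. For every other nonempty $X$, the graph $Z_X$ either has at most one vertex or equals $(Y\vee\{s\})_X$. Hence $Z$ is rigid.

Let $Z'$ be a copy of $Z$, and put $\Gamma=Z\vee Z'$. This graph is rigid by Lemma 5(b). The sets $P_v=\{v,t_v,v',t'_v\}$ are maximal cliques. For $v\ne w$, the edge $vw'$ shows that $P_v$ and $P_w$ touch. ∎

### Proof of Theorem 1(a)

For $m\ge2$, let $f(m)$ be the largest integer with the following property: for every $2\le n\le f(m)$ there is a rigid graph on $n$ vertices with no isolated vertex and clique number at most $m$. It is finite by Theorem 2(a), and complete graphs give $f(m)\ge m$. We claim that
$$f(m)\ge f(k)\,f(m-4)\qquad\text{for } k\ge2,\ m\ge\max\{12,\,2k+3\}. \tag{3}$$

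Put $F=f(m-4)\ge8$. Complete graphs cover $n\le12$, so let $13\le n\le f(k)F$. Set
$$r=\min\{f(k),\lfloor(n-5)/4\rfloor\}\ge2,\qquad R=n-4r-3\ge2.$$
Either $r=f(k)$ or $R\le5$, so in both cases $R\le rF$. Hence $R$ is a sum of at most $r$ integers in $[2,F]$.

Apply Lemma 7 to a rigid graph on $r$ vertices with no isolated vertex and clique number at most $k$. Then use Lemma 6 to attach blocks of clique number at most $m-4$ whose sizes are these summands, leaving any other blocks empty. The result is rigid, has $n$ vertices, has no isolated vertex, and has clique number at most $m$. This proves (3).

For $k\ge6$, applying (3) with $m=2k+4,\,2k+8,\dots,6k$ gives $f(6k)\ge f(k)^k$. Therefore
$$\log f(6^{i+1})\ge6^{1+2+\dots+i}\ge6^{i^2/2}.$$
Given $n\ge3$, take $i=\big\lceil\sqrt{2\log\log n/\log6}\,\big\rceil$. There is then a rigid graph on $n$ vertices with clique number at most
$$6^{i+1}\le36\cdot2^{\sqrt{2\log6\cdot\log\log n}}\le36\cdot2^{3\sqrt{\log\log n}}.$$
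Its complement is the required network. ∎

### 5.2 Counting cliques in rigid graphs

We now show that a recursion of this kind cannot be avoided. Let $\kappa(H)$ be the number of cliques of $H$, including the empty clique. Define
$$g(m)=\max\{\log\kappa(H): H\text{ is rigid and }\omega(H)\le m\}.$$
This is finite by Theorem 2(a). It is nondecreasing, with $g(0)=0$ and $g(m)\ge m$.

For the next two lemmas, fix $k\ge4$ and put
$$m=\lfloor3k/2\rfloor,\qquad \tau=g(k),\qquad T=2^\tau.$$
Then $2m\le T$ and $2^m\le T^2$. If $H$ is rigid with $\omega(H)\le m$, then
$$\kappa(H_K)\le T\quad\text{for every clique }K\text{ with }|K|\ge k/2, \tag{4}$$
because $H_K$ is rigid and has clique number at most $k$.

A *long* clique is a maximal clique with more than $k$ vertices. Let $M(H)$ be the number of long cliques.

**Lemma 8 (Long cliques are plentiful).** If $H$ is rigid and $\omega(H)\le m$, then
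$$\kappa(H)\le T^{5\omega(H)}\max\{M(H),1\}.$$

*Proof.* We use induction on $\omega=\omega(H)$. The case $\omega=0$ is trivial. If $M(H)=0$, then $\omega\le k$ and $\kappa(H)\le T$. So assume that $M(H)\ge1$.

Call $v$ *heavy* if the number $M_v$ of long cliques containing it is positive, and *light* otherwise. Since $M(H_v)\le M_v$, induction gives
$$S:=\sum_{v\text{ heavy}}\kappa(H_v)\le T^{5(\omega-1)}\sum_vM_v\le m\,T^{5(\omega-1)}M(H).$$
A light vertex has $\kappa(H_v)\le T$.

Every vertex satisfies $1+|N(v)|\le\kappa(H_v)$. So at most $S$ vertices lie within distance one of the set of heavy vertices. Each further increase of the distance multiplies this bound by at most $T$. By Lemma 5(e), $H$ has at most $1+ST^3$ vertices. Therefore
$$\kappa(H)\le1+\sum_v\kappa(H_v)\le1+S+T(1+ST^3)\le2ST^4\le T^{5\omega}M(H).\qquad∎$$

The next proof uses dependent random choice; see Fox and Sudakov [7] for this method.

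**Lemma 9 (Growth of the clique count).** $g(m)\le64m^2g(k)$.

*Proof.* Fix $1\le j\le m$, and put $A=g(j)$ and $L=g(j)-g(j-1)\le A$. We show that
$$L\le\max\{11m\tau,\ 8\sqrt{A\tau}\}. \tag{5}$$
Assume that $L>11m\tau$. Take a rigid $H$ with $\omega(H)\le j$ and $\kappa(H)=2^A$. Every vertex $z$ has $\kappa(H_z)\le2^{A-L}$. Lemma 8 gives $M(H)\ge2^AT^{-5m}>1$.

*Step 1: a well-spread distribution.* For a long clique $C$, let $\widehat C$ be the set of vertices with at least $k/2$ neighbours in $C$. Then $C\subseteq\widehat C$, and (4) gives $|\widehat C|\le2^mT\le T^3$.

If $z\in\widehat C$, then $C$ is determined by the clique $K=C\cap N(z)$ of $H_z$ and the clique $C\setminus K$ of $H_K$. By (4), a given $z$ belongs to $\widehat C$ for at most $2^{A-L}T$ long cliques $C$.

Choose a long clique $C$ uniformly, and then a vertex of $\widehat C$ uniformly. Let $\nu$ be the distribution of this vertex. Each vertex has probability at most $2^{-L}T^{5m+1}$. Hence
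$$\nu(U)\le2^{-L}T^{5m+2}\le2^{-L/2}\quad\text{whenever }|U|\le T. \tag{6}$$

*Step 2: two samples are often adjacent.* We claim that for any long cliques $C$ and $C'$, some edge joins $\widehat C$ to $\widehat{C'}$. This is clear if $C$ and $C'$ intersect or are joined by an edge. Otherwise consider
$$x=\frac{\mathbf 1_C}{|C|-1}+\frac{\mathbf 1_{C'}}{|C'|-1}.$$
It has $\pi_v=1$ on its support, which is not a clique. As $H$ is plain, some $z$ has $\pi_z>1$.

By maximality, each of the two cliques contributes at most $1$ to $\pi_z$. So both contributions are positive, and one of them, say that of $C$, exceeds $1/2$. Then $z\in\widehat C$, and $z$ has a neighbour in $C'$. This proves the claim.

It follows that two independent samples from $\nu$ are adjacent with probability at least $T^{-6}$.

*Step 3: dependent random choice.* Let $X$ be the set formed by $t=\lceil2A/L\rceil+1\le4A/L$ independent samples from $\nu$. By Jensen's inequality,
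$$\mathbb E\,\nu(H_X)=\sum_z\nu(z)\,\nu(N(z))^t\ge T^{-6t}.$$

The graph $H_X$ is rigid. If its clique number is at most $k$, it has at most $T$ vertices, and (6) gives $\nu(H_X)\le2^{-L/2}$.

Otherwise $X\subseteq H_K$ for some clique $K$ with $|K|>k$. By (4), (6) and a union bound over $K$, this happens with probability at most $2^{A}2^{-Lt/2}\le2^{-L/2}$.

Thus $T^{-6t}\le2^{1-L/2}$, and so
$$L/2\le1+6t\tau\le7t\tau\le28A\tau/L.$$
This proves (5). Summing (5) over $j$ gives
$$g(m)\le m\max\{11m\tau,\ 8\sqrt{g(m)\tau}\},$$
from which the lemma follows. ∎

### Proof of Theorem 1(b)

Put $k_0=4$ and $k_{i+1}=\lfloor3k_i/2\rfloor$, so that $4(4/3)^i\le k_i\le4(3/2)^i$. Lemma 9 gives
$$\log g(k_i)\le\log g(4)+\sum_{l=1}^i(6+2\log k_l)=O(1+i^2).$$
By monotonicity, there is an absolute constant $C_0$ with $\log g(a)\le C_0(\log a)^2$ for all $a\ge2$.

Let $G$ be robustly specialized on $n\ge3$ agents, with complement $H$. Then $\omega(H)=p(G)\ge2$ and $n\le\kappa(H)$. Hence $\log\log n\le C_0(\log p(G))^2$, and we may take $\gamma=C_0^{-1/2}$. ∎

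## 6 Forests and chordal networks

In this section adjacency again refers to the network $G$.

### Proof of Theorem 3

**(a)** By (K2), $p(G)$ is at most the largest size of a dissociation set. For the converse we use an exchange argument of the kind used by Fink and Jacobson [6]. Among the largest dissociation sets, choose a set $S$ spanning the fewest links.

Every $v\notin S$ has at least two neighbours in $S$. Otherwise, either $v$ could be added to $S$, or its only neighbour $u\in S$ has a neighbour in $S$. In the latter case, replacing $u$ by $v$ would reduce the number of links.

Give effort $1$ to the isolated agents of $G[S]$, effort $1/2$ to the other agents of $S$, and effort $0$ to the rest. This profile satisfies (1) and has support $S$.

The bound $2n/3$ for dissociation sets in forests is known [4], and we recall the argument. In a rooted component with at least three vertices, take a deepest vertex whose subtree has at least three vertices. Discard it, keep its descendants, and continue with the rest of the forest. Keep all components with at most two vertices. The kept vertices form a dissociation set, and at most $n/3$ vertices are discarded.

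On a path, a dissociation set omits one of every three consecutive vertices. So paths attain $\lceil2n/3\rceil$.

**(b)** Let $G$ be chordal, with $a=\alpha(G)$. By (K3), partition $V$ into cliques $Q_1,\dots,Q_a$ with $|Q_1|\ge n/a$. For $i\ge2$, the sets $N_G[w]\cap Q_1$ with $w\in Q_i$ are nested, since two incomparable ones would give an induced four-cycle.

Start with $U=Q_1$ and $S=\emptyset$. For $i=2,\dots,a$, consider the agents of $Q_i$ with no neighbour in $S$. If there are none, move on. Otherwise let $w$ be one of them with the fewest neighbours in $Q_1$.

- If $w$ is adjacent to at least half of $U$, replace $U$ by $U\cap N_G[w]$.
- If not, replace $U$ by $U\setminus N_G[w]$ and add $w$ to $S$.

At the end, $|U|\ge n/(a2^{a-1})$, the set $S$ is independent, and no link joins $S$ to $U$. By the nesting, every agent outside $S\cup U$ has a neighbour in $S$ or is adjacent to all of $U$. So effort $1$ on $S$ and $1/|U|$ on $U$ is an equilibrium.

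Writing $p=p(G)$, we obtain $n\le pa2^{a-1}\le p^22^{p-1}$. This implies $p\ge\log n-2\log\log n$.

For the upper bound, let $k=\lceil\log(n+1)\rceil$. Take pairwise nonadjacent agents $1,\dots,k$. Add a clique of $n-k$ agents labelled by distinct subsets of $\{1,\dots,k\}$ of size at least two. Link the agent $J$ to each $j\in J$. This network is chordal. If no agent of the clique contributes, there are at most $k$ contributors.

Suppose that $J$ contributes. For $j\in J$ we have $N_G[j]\subseteq N_G[J]$, so (1) forces all agents in $N_G[J]\setminus N_G[j]$ to free ride. Hence every contributing clique agent $J'$ satisfies $J'\supseteq J$, and by symmetry $J'=J$. Since $|J|\ge2$, all agents $j\in J$ also free ride. There are thus at most $k-1$ contributors. ∎

## 7 Conclusion

A fixed network of identical agents can exclude every non-specialized equilibrium and leave only $2^{O(\sqrt{\log\log n})}$ agents contributing in each equilibrium. Among networks whose equilibria stay specialized under all commitments, this is the limit, up to the constant in the exponent.

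For arbitrary networks we have proved only that some equilibrium has $\Omega(\log\log n)$ contributors. Step 3 of Lemma 9 uses commitments by sets of agents that may be linked to one another. So Theorem 1(b) is not established even for networks that are only assumed to have no non-specialized equilibrium. Whether it holds for all networks remains open.
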